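# SUBMODULAR SETS WITH INDICATOR VARIABLES THAT HAVE NO COMPACT SEMIDEFINITE FORMULATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the set defined by $n$ nonnegative continuous variables, their indicators, and one constraint $\sqrt{\sigma^2+(y_i-y_j)^2}\le t_{ij}$ for each pair with $0<j-i\le 2$. Lifted polymatroid inequalities describe its closed convex hull, and linear optimization over it reduces to submodular minimization. We prove that, for $\sigma>0$, every exact semidefinite or conic quadratic extended formulation of this hull has size superpolynomial in $n$. The same holds for the terms $\gamma|y_i-y_j|+(y_i-y_j)^2$ with $\gamma>0$. The bound concerns the hull with a separate epigraph variable for each term. Polynomial-size formulations exist if only adjacent indices are coupled, if $\sigma=0$, or if the indicators are fixed.

## 1. INTRODUCTION

A set function $g$ on $N=\{1,\dots,n\}$ is submodular if $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$ for all $S,T\subseteq N$. Such functions can be minimized in polynomial time [9], and their convex envelopes are given by polymatroid inequalities [15]. Gómez [7] carried this theory over to continuous variables controlled by indicators. If minimizing over the continuous variables leaves a submodular function for every linear objective, then lifted polymatroid inequalities describe the convex hull. He observed that the resulting inequalities are conic, and he computed them in closed form for the set

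$$\left\{x\in\{0,1\}^2,\ y\in\mathbb R^2_+,\ t\in\mathbb R:\ \sqrt{\sigma^2+(y_1-y_2)^2}\le t,\ y_i(1-x_i)=0\right\}.\tag{1}$$

The quadratic analogue of (1) was convexified in [1]. For $n$ variables, submodularity gives polynomial-time algorithms [10] and relaxations with exponentially many inequalities [13]. Compact conic formulations are known for quadratics with tridiagonal matrices [14] and with other special structures [4].

It is natural to ask whether a sum of convex two-variable submodular terms always has a compact ideal formulation. This is true when all variables are binary, where the problem is a minimum cut, and when all are continuous. We show that it is false in the mixed case. It already fails for copies of (1) placed on a time series in which each variable interacts with its next two neighbors.

Superpolynomial lower bounds on semidefinite formulations were first proved for explicit polytopes by Lee, Raghavendra and Steurer [12]. They have recently been obtained for some tractable problems, namely perfect matching [16] and certain matroids with a polynomial-time oracle [21]. In those results the difficulty lies in a 0–1 polytope. Here the binary and the continuous problems each have a formulation of linear size, and the difficulty comes from combining them.

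The proof constructs a Boolean function of large sum-of-squares degree and realizes its values as slacks of valid inequalities. The points at which we evaluate the slacks depend on the inequality, so we do not obtain a submatrix of the slack matrix, and [12] does not apply directly. The main step removes this dependence. Any formulation has a semialgebraic factorization, and such a factorization is nearly affine in the continuous variables around a suitable point. Expanding a semialgebraic certificate at a generic point is an idea of Scheiderer [17], who used it to exclude formulations of any size. We use it to bound the size.

**Notation** For a 0–1 vector $z$, let $|z|$ be its number of ones and $z_S$ its restriction to $S$. Let $\operatorname{conv}(X)$ be the closed convex hull of $X$, and $\|\cdot\|_F$ the Frobenius norm. The psd rank $\operatorname{rk}_{\rm psd}$ of a nonnegative matrix is the least $r$ such that its entries can be written as $\langle B_i,A_j\rangle$ with $B_i,A_j$ positive semidefinite of order $r$.

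## 2. VALID INEQUALITIES AND FORMULATIONS

Let $E=\{ij: i,j\in N,\ 0<j-i\le2\}$, and let $\psi:\mathbb R\to\mathbb R$ be even and convex. Consider

$$X=\left\{x\in\{0,1\}^N,\ y\in\mathbb R^N_+,\ t\in\mathbb R^E:\ \psi(y_i-y_j)\le t_{ij}\ \ \forall ij\in E,\quad y_i(1-x_i)=0\ \ \forall i\in N\right\}.$$

For $\alpha\in\mathbb R^N$ and $w\in\mathbb R^E_+$, define

$$g_{\alpha,w}(S)=\inf\Big\{\alpha'y+\sum_{ij\in E}w_{ij}\psi(y_i-y_j):\ y\ge0,\ y_i=0\ \ \forall i\notin S\Big\}.$$

The next proposition combines the arguments of [7] and [18]. It shows that $X$ is as well behaved as the theory of [7] allows.

**Proposition 1.** *If $g_{\alpha,w}(N)>-\infty$, then $g_{\alpha,w}$ is submodular. The set $\operatorname{conv}(X)$ is described by $0\le x\le1$ and the inequalities*

$$g_{\alpha,w}(\emptyset)+\sum_{i=1}^n\big(g_{\alpha,w}(N_i)-g_{\alpha,w}(N_{i-1})\big)x_{(i)}\le\alpha'y+w't,\tag{2}$$

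*taken over all such $(\alpha,w)$ and all permutations $((1),\dots,(n))$ of $N$, where $N_i=\{(1),\dots,(i)\}$.*

*Proof.* Since $\psi$ is convex, replacing two vectors $y,\tilde y$ by their componentwise maximum and minimum does not increase the sum of their objective values. If $y,\tilde y$ are supported in $S,T$, the new vectors are supported in $S\cup T$ and $S\cap T$. This gives submodularity.

By [15], the maximum of the left side of (2) over all permutations is the convex envelope of $g_{\alpha,w}$. Hence (2) is valid. If $a'x+\alpha'y+w't$ is bounded below on $X$, then $w\ge0$ and $g_{\alpha,w}$ is finite. Its infimum is then $\min_S\{\sum_{i\in S}a_i+g_{\alpha,w}(S)\}$, and (2) together with $0\le x\le 1$ implies this bound. $\square$

A *semidefinite formulation* of $X$ of size $r$ is a set

$$\mathcal C=\{\pi(Z):Z\in\mathcal L,\ Z\succeq0\}\qquad\text{with}\qquad X\subseteq\mathcal C\subseteq\operatorname{conv}(X),$$

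where $\mathcal L$ is an affine space of symmetric $r\times r$ matrices and $\pi$ is affine. The coefficients are arbitrary real numbers, and $\mathcal C$ need not be efficiently constructible. A linear or conic quadratic formulation whose cones have total dimension $r$ gives a semidefinite formulation of size at most $r$.

Our result applies when, on a common scale, $\psi$ looks like an absolute value near the origin and like a parabola elsewhere.

**Assumption 1.** *The function $\psi$ is even, convex and semialgebraic. There are positive sequences $h_\nu,R_\nu,c_\nu$ with $h_\nu/R_\nu\to0$, and a constant $C_0$, such that*

1. *$(\psi(h_\nu u)-\psi(0))/c_\nu\to|u|$ for every $u\in\mathbb R$;*
2. *on $[R_\nu/2,5R_\nu]$ the function $\psi$ is three times differentiable, $\psi''>0$, and $R_\nu|\psi'''|\le C_0\psi''$.*

**Theorem 1.** *Suppose $\psi$ satisfies Assumption 1. For every $d$ there is $n_0$ such that, for all $n\ge n_0$, every semidefinite formulation of $X$ has size at least $n^d$.*

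Section 3 proves the theorem, and Section 4 verifies the assumption for the functions in the abstract.

## 3. THE LOWER BOUND

**3.1. Factorizations.** The following is the factorization theorem of [20, 8], with a semialgebraic choice of the factors.

**Lemma 1.** *Suppose $X$ has a semidefinite formulation $\mathcal C$ of size $r$. Then there is a semialgebraic map $V$ from $\mathcal C$ to square matrices of order at most $r+1$ with the following property. For every affine function $\ell$ that is nonnegative on $X$, there is a matrix $W$ such that $\ell(\omega)=\|WV(\omega)\|_F^2$ for all $\omega\in\mathcal C$.*

*Proof.* After restricting to the span of the ranges of the feasible matrices, we may assume that $\mathcal L$ contains a positive definite matrix. Since $\ell\ge0$ on $\mathcal C$, semidefinite duality gives $B\succeq0$ and $B_0\ge0$ with $\ell(\pi(Z))=\langle B,Z\rangle+B_0$ on $\mathcal L$. By semialgebraic choice [19], select a feasible $Z(\omega)$ with $\pi(Z(\omega))=\omega$. Take $V(\omega)=\operatorname{diag}(Z(\omega),1)^{1/2}$ and $W=\operatorname{diag}(B,B_0)^{1/2}$. $\square$

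For $f:\{0,1\}^M\to\mathbb R_+$, let $\deg_{\rm sos}(f)$ be the least $d$ such that $f$ is a sum of squares of polynomials of degree at most $d/2$. Let $\mathcal M^f_P$ be the matrix with entries $f(z_S)$, indexed by the $M$-element subsets $S\subseteq\{1,\dots,P\}$ and the vectors $z\in\{0,1\}^P$.

**Theorem 2** (Lee, Raghavendra and Steurer [12, Theorem 1.8]). *If $\deg_{\rm sos}(f)=d+2$, there is $c_f>0$ such that $\operatorname{rk}_{\rm psd}(\mathcal M_P^f)\ge c_f(P/\log P)^{d/4}$ for all $P\ge2M$.*

We also use the fact that the matrices of given dimensions and psd rank at most $r$ form a closed set [6].

**3.2. A function of large degree.** For $\xi\in\{0,1\}^k$, define

$$\operatorname{inv}(\xi)=\sum_{i<j}(1-\xi_i)\xi_j=\sum_{i=1}^k\left(i-\tfrac12\right)\xi_i-\tfrac12|\xi|^2.\tag{3}$$

For $\xi,\eta\in\{0,1\}^k$ and $\zeta^+,\zeta^-\in\{0,1\}^m$, put $D=|\xi|-|\eta|+\frac12$ and

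$$f_{k,m}(\xi,\zeta^+,\zeta^-,\eta)=\operatorname{inv}(\xi)+\operatorname{inv}(\eta)+\tfrac12\left(|\zeta^+|-|\zeta^-|-D\right)^2+\tfrac12\left(|\zeta^+|+|\zeta^-|\right)-\tfrac1{32}.$$

This function is positive, since $|\zeta^+|-|\zeta^-|-D$ is half an odd integer.

We first show that a bounded polynomial of low degree cannot oscillate along a chain. This phenomenon underlies lower bounds for ordered search [3]. The proof uses the classical dyadic factorization of the triangular matrix (see [11]).

**Lemma 2.** *Let $p$ be a multilinear polynomial of degree at most $d$ with $|p|\le1$ on $\{0,1\}^K$, where $K\ge2$. Let $u^i$ be the 0–1 vector with support $\{1,\dots,i\}$. Then $\sum_{i=1}^K|p(u^i)-p(u^{i-1})|\le C_d(\log K)^d$, where $C_d$ depends only on $d$.*

*Proof.* Write $p(x)=\sum_{j=0}^dT_j(x,\dots,x)$, where $T_j$ is a symmetric $j$-linear form whose coefficients vanish on repeated indices. By multilinearity, $|p|\le1$ on $[0,1]^K$.

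For $x^1,\dots,x^j\in[0,1]^K$, the polynomial $s\mapsto p(\sum_as_ax^a)$ has degree at most $d$ and is bounded by 1 on $[0,1/d]^j$. Its coefficients are therefore bounded in terms of $d$, and the coefficient of $s_1\cdots s_j$ is $j!\,T_j(x^1,\dots,x^j)$. Splitting vectors into positive and negative parts shows that $|T_j|\le C'_d$ whenever all its arguments lie in $[-1,1]^K$.

Let $J=\lceil\log_2K\rceil$. At each level $l\in\{1,\dots,J\}$, divide the indices into consecutive blocks of length $2^l$ and give the blocks independent random signs. Let $x^l$ carry the sign of each block on its left half and be zero elsewhere. Let $y^l$ do the same on the right halves. A pair $i'<i$ lies in the left and right halves of a common block at exactly one level. Thus $u^{i-1}=\sum_l\mathbb E[y^l_i\,x^l]$.

For any signs $\epsilon_i$, using independent copies in the last $j-1$ arguments gives

$$\sum_i\epsilon_iT_j(e_i,u^{i-1},\dots,u^{i-1})=\sum_{l_2,\dots,l_j}\mathbb E\,T_j\left(\epsilon\circ y^{l_2}\circ\dots\circ y^{l_j},\,x^{l_2},\dots,x^{l_j}\right)\le C'_dJ^{j-1},$$

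where $\circ$ is the entrywise product. Since $p(u^i)-p(u^{i-1})=\sum_{j\ge1}jT_j(e_i,u^{i-1},\dots,u^{i-1})$, the result follows. $\square$

**Proposition 2.** *For every $d$ there are $k$ and $m$ such that $\deg_{\rm sos}(f_{k,m})>2d$.*

*Proof.* Fix $k$, and suppose that for every $m$ the function $f_{k,m}$ is a sum of squares of multilinear polynomials of degree at most $d$. We show that $k$ is bounded in terms of $d$.

If $q$ is multilinear and its arguments are independent Bernoulli variables with mean vector $\mu$, then

$$\mathbb E\,q^2=\sum_J\prod_{j\in J}\mu_j(1-\mu_j)\,\big(\partial_Jq(\mu)\big)^2.$$

Apply this with the entries of $\zeta^\pm$ having mean $\lambda_\pm/m$. We obtain

$$\mathbb E f_{k,m}=\sum_{a+b\le d}\big[\lambda_+(1-\lambda_+/m)\big]^a\big[\lambda_-(1-\lambda_-/m)\big]^b\,Q^m_{ab}(\xi,\eta,\lambda),$$

where each $Q^m_{ab}$ is a polynomial of degree at most $2d$ that is nonnegative on $\{0,1\}^{2k}\times\mathbb R^2$.

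For $m\ge4$, the $Q^m_{ab}$ are uniformly bounded on $\{0,1\}^{2k}\times[1,2]^2$. They lie in a finite-dimensional space, so they converge along a subsequence to nonnegative polynomials $Q_{ab}$ of degree at most $2d$. In the limit, on $\{0,1\}^{2k}\times\mathbb R^2$,

$$\operatorname{inv}(\xi)+\operatorname{inv}(\eta)+\tfrac12(\lambda_+-\lambda_--D)^2+\lambda_++\lambda_--\tfrac1{32}=\sum_{a+b\le d}\lambda_+^a\lambda_-^bQ_{ab}.\tag{4}$$

Fix $\xi$ and $\eta$. All terms on the right are nonnegative for $\lambda\ge0$, so each has degree at most two in $\lambda$. This has three consequences.

- If $a+b\ge3$, then $Q_{ab}=0$.
- If $a+b=2$, then $Q_{ab}$ is constant in $\lambda$. It is zero, because the left side of (4) grows only linearly along $\lambda_+=\lambda_-$.
- The functions $Q_{10}$ and $Q_{01}$ are affine in $\lambda$ and nonnegative on $\mathbb R^2$, so they do not depend on $\lambda$.

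Hence the left side of (4), minus $\lambda_+Q_{10}+\lambda_-Q_{01}$, equals $Q_{00}$ and is nonnegative for all $\lambda\in\mathbb R^2$. Along the line $\lambda_+=\lambda_-$, this forces $Q_{10}+Q_{01}=2$. Therefore $p=1-Q_{10}$ is a polynomial in $(\xi,\eta)$ of degree at most $2d$ with $|p|\le1$ on $\{0,1\}^{2k}$. Taking $\lambda=(D,0)$ gives

$$D\,p(\xi,\eta)\ge\tfrac1{32}-\operatorname{inv}(\xi)-\operatorname{inv}(\eta).$$

Now start from zero and switch on the variables in the order $\eta_1,\xi_1,\eta_2,\xi_2,\dots$. Along this chain both inversion counts vanish, and $D$ alternates between $\frac12$ and $-\frac12$. So $p$ changes by at least $1/8$ at each of the $2k$ steps. Lemma 2 yields $k/4\le C_{2d}(\log 2k)^{2d}$, which fails for large $k$. $\square$

**3.3. Realizing the function by valid inequalities.** Fix $k$, $m$ and $f=f_{k,m}$, and put $M=2k+2m$. Let $P\ge2M$ and $L=4P$, and suppose $n\ge2L+3$. Name the first $2L+3$ elements of $N$, in order,

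$$b_0,\ a_0,\ b_1,\ a_1,\ \dots,\ b_L,\ a_L,\ b_{L+1}.$$

For $1\le j\le L$, the elements $a_{j-1},b_j,a_j$ form a triangle in $E$.

We omit the index $\nu$ of Assumption 1 and put $\varepsilon=h/R$. Limits and $o(1)$ terms refer to $\nu\to\infty$, and $\nu$ is assumed large. The letter $C$ denotes constants that do not depend on $\nu$. For $R\le|\tau|\le4R+h$, define

$$q_\tau(u)=\frac{\psi(\tau+hu)-\psi(\tau)-\psi'(\tau)hu}{h^2\psi''(\tau)},\qquad q_0(u)=\frac{\psi(hu)-\psi(0)}{c}.$$

These functions are convex and nonnegative, and they satisfy the following estimates uniformly in $\tau$.

**(a)** We have $q_\tau(u)\to u^2/2$ and $q_0(u)\to|u|$, uniformly for bounded $u$.

**(b)** If $\tau+hu$ has the sign of $\tau$ and $R/2\le|\tau+hu|\le5R$, then $q_\tau(u)\le Cu^2$.

**(c)** If $R\le\tau\le4R$, then $\psi'(\tau)>0$ and $h\psi''(\tau)/\psi'(\tau)\le C\varepsilon$.

**(d)** Uniformly in $u\in\mathbb R$, we have $q_\tau(u)\ge\varphi u-\varphi^2/2-o(1)$ for bounded $\varphi$, and $\frac12q_0(u)\ge\varphi u-o(1)$ for $|\varphi|\le\frac14$.

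Indeed, $\log\psi''$ is $(C_0/R)$-Lipschitz on $[R/2,5R]$. Taylor's formula then gives (a) for $q_\tau$, and it gives (b). For $q_0$, pointwise convergence of convex functions is locally uniform. Estimate (c) follows from $\psi'(\tau)\ge\int_{R/2}^\tau\psi''$. Finally, by (a) and convexity, the minima of $q_\tau(u)-\varphi u$ and $\frac12q_0(u)-\varphi u$ are attained in a fixed bounded interval, which gives (d).

*The points.* Let $\Omega$ be the cube of vectors $s=(s_0,\dots,s_L)$ with $s_j\in[R,2R]$ for even $j$ and $s_j\in[3R,4R]$ for odd $j$. For $z\in\{0,1\}^P$ and $s\in\Omega$, define $\omega(z,s)\in X$ as follows. Set $(x_{a_j},y_{a_j})=(1,s_j)$. For $j=(l-1)P+i$ with $1\le l\le4$ and $1\le i\le P$, set

$$(x_{b_j},y_{b_j})=\begin{cases}(1-z_i,\ (1-z_i)s_{j-1})&\text{if }l\in\{1,4\},\\ (1,\ s_{j-1}+hz_i)&\text{if }l=2,\\ (1,\ s_{j-1}-hz_i)&\text{if }l=3.\end{cases}$$

All other entries of $x$ and $y$ are zero, including those at $b_0$ and $b_{L+1}$. Set $t_{ij}=\psi(y_i-y_j)$ for all $ij\in E$.

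*The inequalities.* Fix $\bar s\in\Omega$ and an $M$-element set $S\subseteq\{1,\dots,P\}$. Divide $S$ into consecutive groups $S_1,\dots,S_4$ of sizes $k,m,m,k$, and let $I_l=\{(l-1)P+i:i\in S_l\}$. Introduce the following affine functions of $(x,y)$:

$$v_j=\frac{y_{a_j}-\bar s_j}{h},\qquad\beta_j=\begin{cases}(y_{b_j}-y_{a_{j-1}})/h&\text{if }j\in I_2\cup I_3,\\0&\text{otherwise,}\end{cases}\qquad\delta_j=\begin{cases}1-x_{b_j}&\text{if }j\in I_1\cup I_4,\\0&\text{otherwise.}\end{cases}$$

Let $\xi=(\delta_j)_{j\in I_1}$ and $\eta=(\delta_j)_{j\in I_4}$, and put $\mu=32L(k+1)^2$. Consider the sum of the five expressions

$$q_{\bar s_0}\!\left(v_0-y_{b_0}/h\right)+q_{\bar s_L+h/2}\!\left(v_L-\tfrac12-y_{b_{L+1}}/h\right),\tag{5a}$$

$$\mu\sum_{j=1}^Lq_{\bar s_j-\bar s_{j-1}}(v_j-v_{j-1}-\beta_j),\tag{5b}$$

$$\tfrac12\sum_{j\in I_2\cup I_3}q_0(\beta_j),\tag{5c}$$

$$\sum_{j\in I_1\cup I_4}\frac{\psi(y_{a_{j-1}}-y_{b_j})-\psi(0)-\delta_j\big(\psi(\bar s_{j-1})-\psi(0)\big)}{h\,\psi'(\bar s_{j-1})},\tag{5d}$$

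$$\sum_{i=1}^k\left(i-\tfrac12\right)(\xi_i+\eta_i)-\tfrac12|\eta|-\tfrac1{32}+\Lambda\left(x_{b_0}+x_{b_{L+1}}\right).\tag{5e}$$

The constant $\Lambda$ is chosen below. Each nonlinear term is a positive multiple of $\psi(y_i-y_j)$ for some $ij\in E$, plus an affine function. In (5b), the pair is $b_ja_j$ if $j\in I_2\cup I_3$, and $a_{j-1}a_j$ otherwise. Replacing each such $\psi(y_i-y_j)$ by $t_{ij}$ turns the sum into an affine function $\ell_{S,\bar s}(x,y,t)$.

**Proposition 3.** *For all large $\nu$ and a suitable $\Lambda=\Lambda(\nu)$, every function $\ell_{S,\bar s}$ is nonnegative on $X$.*

*Proof.* The coefficients of $t$ are nonnegative, so we may assume $t_{ij}=\psi(y_i-y_j)$. Apart from the term with $\Lambda$, all of (5a)–(5e) are bounded below on $X$, uniformly in $S$ and $\bar s$. A large $\Lambda$ therefore handles the points with $x_{b_0}+x_{b_{L+1}}\ge1$. For the remaining points, $y_{b_0}=y_{b_{L+1}}=0$.

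Choose $\varphi=\pm\frac14$ with the sign of $D=|\xi|-|\eta|+\frac12$, so that $\varphi D\ge\frac18$. For $0\le j\le L$, define

$$\varphi_j=\varphi-|\xi|+\sum_{j'=1}^j\delta_{j'}.$$

Then $|\varphi_j|\le k+1$ and $\varphi_L=\varphi+|\eta|$. Moreover, $\varphi_j=\varphi$ for $j\in I_2\cup I_3$. By (d), up to $o(1)$,

$$\text{(5a)}\ \ge\ \varphi_0v_0-\tfrac12\varphi_0^2-\varphi_L\left(v_L-\tfrac12\right)-\tfrac12\varphi_L^2,$$

$$\text{(5b)}\ \ge\ \sum_{j=1}^L\varphi_j(v_j-v_{j-1}-\beta_j)-\frac{L(k+1)^2}{2\mu},\qquad\text{(5c)}\ \ge\ \sum_{j=1}^L\varphi_j\beta_j.$$

A term of (5d) with $\delta_j=0$ is nonnegative. If $\delta_j=1$, then $y_{b_j}=0$, and the term is at least $v_{j-1}$ by convexity. Thus (5d) is at least $\sum_j\delta_jv_{j-1}$.

When we add these bounds, all terms in $v$ and $\beta$ cancel, because $\varphi_j-\varphi_{j-1}=\delta_j$. Also,

$$\tfrac12\left(\varphi_L-\varphi_0^2-\varphi_L^2\right)=\varphi D-\varphi^2+\tfrac12|\eta|-\tfrac12|\xi|^2-\tfrac12|\eta|^2.$$

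Adding (5e) and using (3), we obtain

$$\ell_{S,\bar s}\ \ge\ \operatorname{inv}(\xi)+\operatorname{inv}(\eta)+\varphi D-\varphi^2-\tfrac1{64}-\tfrac1{32}-o(1)\ \ge\ \tfrac1{64}-o(1).\qquad\square$$

At the point $\omega(z,s)$ we have $\xi=z_{S_1}$ and $\eta=z_{S_4}$. Moreover, $\beta$ equals $z_{S_2}$ on $I_2$ and $-z_{S_3}$ on $I_3$. None of these depends on $s$. Using these values, define $v(S,z)\in\mathbb Z^{L+1}$ by

$$v_j(S,z)=-|\xi|+\sum_{j'=1}^j\beta_{j'},\qquad 0\le j\le L.\tag{6}$$

For fixed $S$, this is a linear function of $z$, and its entries have absolute value at most $k+m$.

**Proposition 4.** *The following hold uniformly in $S$, $z$ and $\bar s$.*

1. *$\ell_{S,\bar s}(\omega(z,s))\le C/\varepsilon^2$ for all $s\in\Omega$.*
2. *If $s=\bar s+h\,v(S,z)\in\Omega$, then $\ell_{S,\bar s}(\omega(z,s))=f(z_S)+o(1)$.*

*Proof.* The term with $\Lambda$ vanishes at these points. The $j$th term of (5d) equals

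$$\delta_j\left(v_{j-1}+\frac{h\psi''(\bar s_{j-1})}{\psi'(\bar s_{j-1})}\,q_{\bar s_{j-1}}(v_{j-1})\right).\tag{7}$$

For $s\in\Omega$ we have $|v_j|\le1/\varepsilon$ and $|\beta_j|\le1$. By the choice of $\Omega$, estimate (b) applies to every term of (5a), (5b) and (7). Together with (a) and (c), this proves the first statement.

For the second, write $\zeta^+=z_{S_2}$ and $\zeta^-=z_{S_3}$. Then $v_0=-|\xi|$ and $v_L=-|\xi|+|\zeta^+|-|\zeta^-|$, and (5b) vanishes. By (a), (c) and (7), the sum of (5a), (5c) and (5d) tends to

$$\tfrac12|\xi|^2+\tfrac12\left(v_L-\tfrac12\right)^2+\tfrac12\left(|\zeta^+|+|\zeta^-|\right)-|\xi|^2+|\eta|\,v_L.$$

Adding (5e), completing the square and using (3) gives

$$\operatorname{inv}(\xi)+\operatorname{inv}(\eta)+\tfrac12\left(v_L-\tfrac12+|\eta|\right)^2+\tfrac12\left(|\zeta^+|+|\zeta^-|\right)-\tfrac1{32}=f(z_S).\qquad\square$$

**3.4. Linearizing the factorization.** The point in Proposition 4(2) depends on $S$, but only through the small displacement $h\,v(S,z)$. The next lemma finds a base point at which every function in a given semialgebraic family is nearly affine in that displacement.

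**Lemma 3.** *Let $F_1,\dots,F_T:[0,1]^K\times\Theta\to\mathbb R$ be semialgebraic, and let $B$ be a positive integer. There are $C,\varepsilon_0>0$ with the following property. For every $\theta\in\Theta$ and $0<\varepsilon\le\varepsilon_0$, there is $\alpha\in[\frac14,\frac34]^K$ such that every bounded function $F$ in the span of $F_1(\cdot,\theta),\dots,F_T(\cdot,\theta)$ satisfies*

$$\Big|F(\alpha+\varepsilon v)-F(\alpha)-\sum_{j=1}^Kv_j\big(F(\alpha+\varepsilon e_j)-F(\alpha)\big)\Big|\le C\varepsilon^2\|F\|_\infty\tag{8}$$

*for all $v\in\mathbb Z^K$ with $\|v\|_\infty\le B$.*

*Proof.* Write $\Delta_uF(\alpha)=F(\alpha+\varepsilon u)-2F(\alpha)+F(\alpha-\varepsilon u)$, where $u$ ranges over the nonzero vectors $(e_i\pm e_j)/2$.

First let $\|F\|_\infty\le1$, and restrict $F$ to a line, $G(\tau)=F(\alpha+\tau u)$. These restrictions belong to a single semialgebraic family, parametrized by $\theta$, $\alpha$, $u$ and the coefficients of $F$. By uniform finiteness and cell decomposition [19], there is a number $\kappa$, independent of these parameters, such that the domain of $G$ consists of finitely many points and at most $\kappa$ open intervals on which $G$ is convex or concave.

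Let $\rho\ge\varepsilon$. From one such interval, remove the points within $2\rho$ of its ends, leaving $[\tau_0,\tau_1]$. The slopes of $G$ on $[\tau_0-\rho,\tau_1+\rho]$ have absolute value at most $2/\rho$. The second difference has constant sign on $[\tau_0,\tau_1]$. With $H(\tau)=G(\tau)-G(\tau-\varepsilon)$, it follows that

$$\int_{\tau_0}^{\tau_1}|G(\tau+\varepsilon)-2G(\tau)+G(\tau-\varepsilon)|\,d\tau=\left|\int_{\tau_1}^{\tau_1+\varepsilon}H-\int_{\tau_0}^{\tau_0+\varepsilon}H\right|\le\frac{4\varepsilon^2}{\rho}.$$

Hence, on each line, the second difference exceeds $C_1\varepsilon^2$ in absolute value on a set of length at most $\kappa(4\rho+4/(\rho C_1))$. Choose $\rho$ small and then $C_1$ large. By Fubini's theorem, the set

$$\left\{\alpha\in[\tfrac18,\tfrac78]^K:|\Delta_uF(\alpha)|>C_1\varepsilon^2\right\}$$

then has measure as small as we wish, uniformly in $\theta$, $F$ and small $\varepsilon$.

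The bounded functions in the span form a normed space of dimension at most $T$. Take an Auerbach basis of this space. Its elements have norm one, and the coordinates of any $F$ have absolute value at most $\|F\|_\infty$. Apply a union bound over the basis, the directions $u$, and the half-integer vectors $w$ with $\|w\|_\infty\le B+2$. It gives a point $\alpha\in[\frac14,\frac34]^K$ such that

$$|\Delta_uF(\alpha+\varepsilon w)|\le TC_1\varepsilon^2\|F\|_\infty$$

for all these $u$ and $w$ and all bounded $F$ in the span.

A mixed difference $F(\alpha'+\varepsilon e_i+\varepsilon e_j)-F(\alpha'+\varepsilon e_i)-F(\alpha'+\varepsilon e_j)+F(\alpha')$ equals $\Delta_{(e_i+e_j)/2}F-\Delta_{(e_i-e_j)/2}F$, evaluated at $\alpha'+\varepsilon(e_i+e_j)/2$. Consequently, on the lattice points $\alpha+\varepsilon v$ with $\|v\|_\infty\le B$, each first difference of $F$ in direction $e_j$ is within $O(\varepsilon^2\|F\|_\infty)$ of the one at $\alpha$. Summing along a lattice path from $0$ to $v$ gives (8). $\square$

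**Proposition 5.** *Suppose Assumption 1 holds, $P\ge2M$ and $n\ge8P+3$. If $X$ has a semidefinite formulation of size $r$, then*

$$\operatorname{rk}_{\rm psd}\left(\mathcal M_P^{f}\right)\le(r+1)\big(1+(4P+1)P\big).$$

*Proof.* Let $V$ be the map of Lemma 1, and write $V_z(s)=V(\omega(z,s))$. Rescale $\Omega$ to the unit cube, so that a step of length $h$ becomes a step of length $\varepsilon$. The entries of the $2^P$ matrices $V_z$ are semialgebraic functions of the rescaled $s$ and of the parameter $\theta=(h,R)$. Apply Lemma 3 to all these entries, with $B=k+m$. For every large $\nu$, it gives a point $\bar s\in\Omega$ that depends on neither $S$ nor $z$.

By Proposition 3 and Lemma 1, there are matrices $W_S$ with

$$\|W_SV_z(s)\|_F^2=\ell_{S,\bar s}(\omega(z,s))\qquad\text{for all }s\in\Omega.$$

Each entry of $W_SV_z(\cdot)$ lies in the span to which we applied Lemma 3. By Proposition 4(1), it is bounded on $\Omega$ by $C/\varepsilon$. Define

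$$\Phi_{S,z}=W_S\Big[V_z(\bar s)+\sum_{j=0}^Lv_j(S,z)\big(V_z(\bar s+he_j)-V_z(\bar s)\big)\Big].$$

Then (8) gives

$$\big\|\Phi_{S,z}-W_SV_z\big(\bar s+h\,v(S,z)\big)\big\|_F\le C\varepsilon^2\cdot\frac1\varepsilon\longrightarrow0.$$

By Proposition 4(2), it follows that $\|\Phi_{S,z}\|_F^2\to f(z_S)$.

It remains to separate $S$ from $z$. By (6), $v_j(S,z)=\sum_{i=1}^P\gamma_{ji}(S)z_i$ for some coefficients $\gamma_{ji}(S)$. Let $\widetilde W_S$ be the block row consisting of $W_S$ and the matrices $\gamma_{ji}(S)W_S$. Let $\widetilde V_z$ be the block column consisting of $V_z(\bar s)$ and the matrices $z_i\big(V_z(\bar s+he_j)-V_z(\bar s)\big)$, in the same order. Then $\Phi_{S,z}=\widetilde W_S\widetilde V_z$, and

$$\|\Phi_{S,z}\|_F^2=\big\langle\widetilde W_S'\widetilde W_S,\ \widetilde V_z\widetilde V_z'\big\rangle.$$

This is a positive semidefinite factorization of order at most $(r+1)(1+(L+1)P)$. The bound on the psd rank passes to the limit $\nu\to\infty$. $\square$

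*Proof of Theorem 1.* Given $d$, use Proposition 2 to choose $f=f_{k,m}$ with $\deg_{\rm sos}(f)\ge4(d+3)+2$. For large $n$, put $P=\lfloor(n-3)/8\rfloor$. Theorem 2 and Proposition 5 give

$$(r+1)\big(1+(4P+1)P\big)\ge c_f\,(P/\log P)^{d+3}.$$

The constant $c_f$ does not depend on $n$ or on the formulation. Hence $r\ge n^d$ for all large $n$. $\square$

## 4. SPECIAL CASES

Sections 4.1 and 4.2 apply Theorem 1 to two functions. Section 4.3 shows that small changes in the model make the hull compact.

**4.1. Conic quadratic terms.** Let $\psi(u)=\sqrt{\sigma^2+u^2}$ with $\sigma>0$, so that every pair in $E$ carries a copy of (1). Take $h_\nu=c_\nu=\nu$ and $R_\nu=\nu^2$. The first condition of Assumption 1 is immediate. The second holds with $C_0=6$, since $\psi''>0$ and $|\psi'''(u)|/\psi''(u)=3u/(\sigma^2+u^2)\le3/u$ for $u>0$.

**Corollary 1.** *For $\psi(u)=\sqrt{\sigma^2+u^2}$ with $\sigma>0$, the set $X$ has no semidefinite or conic quadratic formulation of polynomial size.*

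Disjunctive programming [2] gives a conic quadratic formulation of size $O(n2^n)$. The obstruction is therefore one of size and not of representability.

**4.2. Quadratic and absolute value terms.** Let $\psi(u)=\gamma|u|+u^2$ with $\gamma>0$, which combines total variation with quadratic smoothing. Assumption 1 holds with $h_\nu=1/\nu$, $c_\nu=\gamma/\nu$ and $R_\nu=1$. Each value $g_{\alpha,w}(S)$ is the optimum of a convex quadratic program, so Proposition 1 and [9] give the first part of the following statement.

**Corollary 2.** *For $\psi(u)=\gamma|u|+u^2$ with rational $\gamma>0$, rational linear functions can be minimized over $X$ exactly in polynomial time. Nevertheless, $X$ has no semidefinite or conic quadratic formulation of polynomial size.*

**4.3. Cases with compact formulations.** Let $\psi$ be one of the two functions above. If $x$ is fixed, the natural formulation is convex and has linear size. If $y=x$ is imposed, the hull is given by $0\le x\le 1$ and $t_{ij}\ge\psi(0)+(\psi(1)-\psi(0))|x_i-x_j|$.

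If instead $\sigma=0$, the hull is given by $0\le x\le1$, $y\ge0$ and $|y_i-y_j|\le t_{ij}$. Indeed, $X$ then contains $\{0,1\}^N\times\{0\}$, and also the entire cone defined by the last two constraints at $x=(1,\dots,1)$.

Finally, the interactions at distance two are necessary. The following is a standard shortest path construction, as in [14].

**Proposition 6.** *For the functions of Sections 4.1 and 4.2, if $E$ is replaced by $\{ij:j=i+1\}$, then $X$ has a conic quadratic formulation of size $O(n^3)$.*

*Proof.* For $0\le i<j\le n+1$, let $Y_{ij}$ be the set of points with $x_l=1$ and $y_l\ge0$ for $i<l<j$, with $t_{l,l+1}\ge\psi(y_l-y_{l+1})$ for the pairs in $E$ satisfying $i\le l<j$, and with all other coordinates zero. The points of $X$ are exactly the sums of one point from each $Y_{ij}$ along a path from $0$ to $n+1$.

Let $\mathcal C$ be the union of the sets $\sum_{i<j}u_{ij}Y_{ij}$ over all unit flows $u$ from $0$ to $n+1$, where $0\cdot Y_{ij}$ denotes the recession cone. Then $\mathcal C$ contains $X$ and has a conic quadratic description of size $O(n^3)$.

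A linear function that is bounded below on $X$ has a finite infimum $c_{ij}$ on each $Y_{ij}$. On $\mathcal C$ it is at least $\min_u\sum c_{ij}u_{ij}$. This is the length of a shortest path, which is the infimum of the function on $X$. Hence $\mathcal C\subseteq\operatorname{conv}(X)$. $\square$

Theorem 1 has limits. The inequalities (5) use the freedom to weight the terms separately, so the theorem does not cover the epigraph of a single sum with fixed weights. It does not cover $\psi(u)=u^2$, which violates Assumption 1, or approximate formulations. We also do not know whether the true size is exponential, as it is for linear formulations of the cut polytope [5].
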